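\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\um}{\underline{m}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dg}{dg}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\size}{size}

\title{Undecidability of the limit laws of linear spectral statistics of complex sample covariance matrices, with an application to hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The central limit theorem (CLT) of Zheng, Bai and Yao for linear spectral statistics concerns observations $\mu+\Gamma X$, where $X$ has independent standardized entries. It requires $\Gamma$ to be real unless $\alpha=|\E X_{11}^2|^2$ vanishes, and $\Gamma^*\Gamma$ to be diagonal unless the fourth cumulant $\beta$ vanishes. We determine how far these two conditions can be removed, for i.i.d.\ entries with four moments and polynomial test functions. We give a necessary and sufficient condition for their limit to persist, and we list all limit laws when only one condition is dropped. When both are dropped, no effective list exists. Fix a rational dimension-to-sample ratio and an entry law with rational nonzero $\alpha$ and $\beta$, such as random signs, and allow complex $\Gamma$. It is then undecidable whether a given matrix is a limiting covariance matrix for a given finitely supported population spectrum. In the same setting, the asymptotic size of a randomized test of a specified covariance matrix, based on finitely many spectral moments, is not computable. The proof embeds every set of synchronous quantum correlations in the parameters of the CLT and applies the theorem $\mathrm{MIP}^*=\mathrm{RE}$.
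\end{abstract}

\section{Introduction}

Let $\mathbf x_j=\mu+\Gamma X_j$, $1\le j\le n$, be observations in $\mathbb C^p$, where the entries of the $X_j$ are independent and standardized. The population covariance matrix is $\Sigma=\Gamma\Gamma^*$. With $N=n-1$, its usual estimators for an unknown and a known mean are
\[
 S=\frac1N\sum_{j=1}^n(\mathbf x_j-\bar{\mathbf x})(\mathbf x_j-\bar{\mathbf x})^*,
 \qquad
 S^0=\frac1n\sum_{j=1}^n(\mathbf x_j-\mu)(\mathbf x_j-\mu)^* .
\]
Many tests on $\Sigma$ are functions of a few \emph{linear spectral statistics} (LSS) $\tr f(S)$. A hypothesis on $\Sigma$ leaves $\Gamma$ free up to a unitary factor. To find the size of such a test, one therefore needs all the limit laws of the LSS that are compatible with a given $\Sigma$.

Suppose that $p/n\to y\in(0,\infty)$. Bai and Silverstein \cite{BS04} proved the CLT for LSS when the second and fourth moments are Gaussian, and Pan and Zhou \cite{PZ} relaxed the fourth moment under a structural condition on the population. Zheng, Bai and Yao \cite{ZBY} allowed arbitrary values of
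\[
 \alpha=|\E X_{11}^2|^2,\qquad \beta=\E|X_{11}|^4-\alpha-2,
\]
and passed from $S^0$ to $S$ by their substitution principle. They imposed two conditions:
\begin{description}
\item[\rm (d1)] $\alpha=0$, or $\Gamma$ is real;
\item[\rm (d2)] $\beta=0$, or $\Gamma^*\Gamma$ is diagonal.
\end{description}
They also gave three examples, made of repeated $2\times2$ blocks, in which a condition fails and the LSS do not converge. Najim and Yao \cite{NY} then showed, with neither condition, that the LSS stay close to a sequence of Gaussian laws whose parameters depend on eigenvectors and may oscillate. Diagonality conditions have since been studied for separable models as well \cite{RHYC}. These works compute the Gaussian approximation for a given population. To our knowledge, the set of laws that can arise has not been determined.

One might expect a simple description of this set, since it comes from explicit formulas in the single Hermitian matrix $\Gamma^*\Gamma$. For i.i.d.\ entries and polynomial test functions we prove the following.
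\begin{enumerate}
\item The limit of \cite{ZBY} holds if and only if $\Gamma^*\Gamma$ is asymptotically real when $\alpha\ne0$ and asymptotically diagonal when $\beta\ne0$, in normalized Frobenius norm.
\item If one of (d1), (d2) is kept, the limit laws are indexed by an explicit convex set of couplings of the population spectrum with itself.
\item If both are dropped, and $y,\alpha,\beta$ are rational and nonzero, no algorithm decides which covariance matrices occur in the limit for a given finitely supported spectrum. No computable bound on the block size can replace the size $2$ of the examples in \cite{ZBY}. No algorithm computes the asymptotic size of a given randomized test based on LSS.
\end{enumerate}
The third statement is our main result. It covers, for instance, binary signals observed through a complex channel.

The source of undecidability is the theorem $\mathrm{MIP}^*=\mathrm{RE}$ of Ji, Natarajan, Vidick, Wright and Yuen \cite{JNVWY}, together with a result of Fu, Miller and Slofstra \cite{FMS}. The closest earlier consequence for matrices that we know is due to Goldbring and Hart \cite[Section 4]{GH}. They showed that no computable dimension suffices to approximate the mixed moments of arbitrarily many matrices, and our bound on block sizes is modelled on theirs. The CLT sees much less: one Hermitian matrix, through its overlap with its own conjugate and through second moments of its diagonal. Our main construction encodes arbitrarily many noncommuting measurements in these data. It uses the idea of forcing operator identities by prescribing traces, which is familiar from quantum self-testing; see, e.g., \cite{DPP,FMS}.

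Section~\ref{sec:one} contains the first two results and Section~\ref{sec:two} the construction and the undecidability theorem. Section~\ref{sec:test} treats hypothesis testing. The proofs are in Section~\ref{sec:proofs}, and the appendix works out the spectrum used in the examples of \cite{ZBY}.

\section{Limit laws when at most one condition is removed}\label{sec:one}

The following assumptions are in force throughout.
\begin{description}
\item[\rm Assumption (a)] $\Gamma=\Gamma_p$ is a nonrandom complex $p\times p$ matrix. The $X_{ij}$ are i.i.d.\ with a fixed real or complex law, $\E X_{11}=0$, $\E|X_{11}|^2=1$ and $\E|X_{11}|^4<\infty$.
\item[\rm Assumption (b)] $p/n\to y\in(0,\infty)$.
\item[\rm Assumption (c)] $\sup_p\|\Sigma_p\|<\infty$, and the empirical spectral distribution (ESD) $H_p$ of $\Sigma_p=\Gamma_p\Gamma_p^*$ tends weakly to $H\ne\delta_0$.
\end{description}
Let $F^{y,H}$ be the Mar\v{c}enko--Pastur law. Its companion Stieltjes transform $\um(z)$ solves $z=-1/\um+y\int t(1+t\um)^{-1}dH(t)$, with $\um(z)=-1/z+O(z^{-2})$ at infinity. We study the sequences $Z_p=(Z_{p,j})_{j\ge1}$ and $Z_p^0=(Z^0_{p,j})_{j\ge1}$ given by
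\[
 Z_{p,j}=\tr S^j-p\int t^j\,dF^{p/N,H_p}(t),\qquad
 Z^0_{p,j}=\tr (S^0)^j-p\int t^j\,dF^{p/n,H_p}(t).
\]
Convergence in law refers to finite-dimensional distributions.

For a square matrix $A$, write $\tau(A)$ for the normalized trace, $\|A\|_2^2=\tau(A^*A)$, $\bar A$ for the entrywise conjugate and $\dg A$ for the diagonal part. To a nonnegative definite matrix $R$ attach the pair $\theta(R)=(\pi_R,\rho_R)$ of probability measures on $[0,\infty)^2$ defined, for real $f$ and $g$, by
\begin{equation}\label{eq:theta}
 \int f\otimes g\,d\pi_R=\tau\big(f(R)\,\overline{g(R)}\big),\qquad
 \int f\otimes g\,d\rho_R=\tau\big(\dg f(R)\,\dg g(R)\big).
\end{equation}
Both measures are symmetric, and their marginals equal the ESD of $R$. Let $\Theta(H)$ be the set of weak limits of $\theta(R_j)$, over norm-bounded sequences $R_j$ of any orders whose ESDs tend to $H$. Let $\Delta$ be the diagonal coupling of $H$ with itself.

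For a measure $\nu$ and a pair $\theta=(\pi,\rho)$ put
\[
 \varphi_u(t)=\frac{tu}{1+tu},\qquad A_\nu(u,v)=y\int\varphi_u\otimes\varphi_v\,d\nu,\qquad
 K_\theta=-\log(1-\alpha A_\pi)+\beta A_\rho .
\]
Define $c_{ij}(\theta)$ by the expansion at infinity
\[
 K_\theta\big(\um(z_1),\um(z_2)\big)=\sum_{i,j\ge1}c_{ij}(\theta)z_1^{-i}z_2^{-j},
\]
and define $c^0_{ij}$ in the same way from $-\log(1-A_\Delta)$. These coefficients are explicit polynomials, with rational coefficients, in $y,\alpha,\beta$ and the moments of $H,\pi,\rho$. Let $\cG(\theta)$ be the law of a Gaussian sequence $(Z_j)$ with
\begin{equation}\label{eq:law}
 \E Z_j=\frac j2\sum_{i=1}^{j-1}c_{i,j-i}(\theta),\qquad
 \Cov(Z_i,Z_j)=ij\,\{c^0_{ij}+c_{ij}(\theta)\},
\end{equation}
and let $\cG_d(\theta)$ be the law of its first $d$ coordinates.

\begin{prop}[Najim and Yao \cite{NY}]\label{prop:NY}
Under Assumptions (a)--(c), if $\theta(\Gamma_p^*\Gamma_p)\to\theta$ along a subsequence, then $Z_p^0$ converges in law to $\cG(\theta)$ along it.
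\end{prop}

This is the polynomial case of \cite[Theorems 1--3 and Remark 3.1(5)]{NY}, applied to $R_p=\Gamma_p^*\Gamma_p$; replacing $\Gamma_p$ by $R_p^{1/2}$ does not change the eigenvalues of $S^0$. In our notation, formulas (2.9)--(2.13) and (3.9) there give the covariance of the resolvent trace as $\partial_{z_1}\partial_{z_2}\{K_\theta-\log(1-A_\Delta)\}(\um(z_1),\um(z_2))$. Formulas (2.19)--(2.21) give its bias as $\frac12\frac d{dz}K_\theta(\um(z),\um(z))$. Comparing Laurent coefficients yields \eqref{eq:law}.

By Lemma~\ref{lem:subst}, the substitution principle needs neither (d1) nor (d2), so all our results hold equally for $Z_p$ and $Z_p^0$. By compactness and Lemma~\ref{lem:real}, for \emph{any prescribed} sequence $\Sigma_p$ satisfying (c), the subsequential limit laws obtained by varying $\Gamma_p$ are exactly the $\cG(\theta)$ with $\theta\in\Theta(H)$. Each of them is also a limit along the full sequence. We call them the \emph{limit laws for $H$}.

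Under (d1) and (d2) we have $\alpha\pi=\alpha\Delta$ and $\beta\rho=\beta\Delta$, so the limit of \cite{ZBY} is $\cG(\Delta,\Delta)$. Its exact range of validity is as follows.

\begin{thm}\label{th:scope}
Under Assumptions (a)--(c), with $R_p=\Gamma_p^*\Gamma_p$, the sequence $Z_p$ converges in law to $\cG(\Delta,\Delta)$ if and only if
\begin{equation}\label{eq:scope}
 \alpha\,\|R_p-\bar R_p\|_2^2+|\beta|\,\|R_p-\dg R_p\|_2^2\longrightarrow0 .
\end{equation}
\end{thm}

The new part is necessity. When $\beta<0$, the two departures can cancel for an individual statistic (see the appendix), but they cannot cancel for all polynomials at once.

Now keep only one of (d1), (d2). If $\Gamma^*\Gamma$ is diagonal, then $\theta=(\Delta,\Delta)$. The next theorem covers the remaining cases.

\begin{thm}\label{th:one}
Let Assumptions (a)--(c) hold.
\begin{enumerate}
\item[(i)] If $\beta=0$, then $\cG(\pi,\rho)$ depends only on $\pi$, and the attainable $\pi$ are all the symmetric couplings of $H$ with itself.
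\item[(ii)] If $\alpha=0$, then $\cG(\pi,\rho)$ depends only on $\rho$, and the attainable $\rho$ are all the mixtures $\int\nu\otimes\nu\,\Pi(d\nu)$, where $\Pi$ is a law on probability measures with $\int\nu\,\Pi(d\nu)=H$.
\item[(iii)] For any $\alpha$ and $\beta$, the limit laws obtained with real $\Gamma_p$ are the $\cG(\Delta,\rho)$ with $\rho$ as in (ii).
\end{enumerate}
\end{thm}

For finitely supported $H$, the set in (i) is a polytope. The set in (ii) consists of the completely positive matrices with prescribed row sums. Membership in it is NP-hard \cite{DG}, but decidable by the theorems of Carath\'eodory and Tarski.

\section{Limit laws when both conditions are removed}\label{sec:two}

In this section $H$ is supported in $\{1,\dots,k\}$, so $\pi$ and $\rho$ are $k\times k$ matrices. Let $\Theta_k$ be the closure of the set of $\theta(R)$, where $R$ has any order and spectrum in $\{1,\dots,k\}$. By Lemma~\ref{lem:real}, $\Theta(H)$ consists of the points of $\Theta_k$ with marginal $H$.

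A \emph{measurement} is a finite family of orthogonal projections that sum to the identity. For $r,s\ge2$, let $\cQ(r,s)$ be the closure of the set of arrays
\begin{equation}\label{eq:q}
 q(a,b|x,x')=\tau(F^x_aF^{x'}_b),\qquad x,x'\le r,\quad a,b\le s,
\end{equation}
where $F^1,\dots,F^r$ are measurements in a common matrix algebra. This is the set of synchronous approximately finite-dimensional quantum correlations \cite[Theorem 3.6]{KPS}. We use two known facts about it.

\begin{prop}\label{prop:MIP}
\begin{enumerate}
\item[(i)] {\rm(\cite{JNVWY}; see \cite[Theorem 3.4]{GH} for this form.)} From a Turing machine one can compute $r,s$ and a linear form $\ell$ with nonnegative rational coefficients such that $\max_{\cQ(r,s)}\ell=1$ if the machine halts, and $\max_{\cQ(r,s)}\ell\le1/2$ otherwise.
\item[(ii)] {\rm(\cite[Theorem 1.1 and the comments after it]{FMS}.)} For some fixed $r,s$, membership in $\cQ(r,s)$ is undecidable for arrays with real algebraic entries.
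\end{enumerate}
\end{prop}

Write $q(a|x)=q(a,a|x,x)$. Call a nonnegative array \emph{admissible} if
\[
 q(a,b|x,x')=q(b,a|x',x),\qquad \sum_bq(a,b|x,x')=q(a|x),\qquad\sum_aq(a|x)=1 .
\]
Every point of $\cQ(r,s)$ is admissible. We now attach candidate CLT parameters to each admissible array. For $x,x'\le r$ set
\begin{equation}\label{eq:cauchy}
 \lambda_x=(-1)^{r-x}x,\qquad
 \gamma_x=2\lambda_x\prod_{x'\ne x}\frac{\lambda_x+\lambda_{x'}}{\lambda_x-\lambda_{x'}},\qquad
 W_{xx'}=\frac{\sqrt{\gamma_x\gamma_{x'}}}{\lambda_x+\lambda_{x'}},
\end{equation}
and put $\sigma=\sum_x\gamma_x$ and $\omega_x=\gamma_x/\sigma$. By Lemma~\ref{lem:cauchy}, $\gamma_x>0$ and $W$ is orthogonal.

Let $k=rs+2$, and label the points $1,\dots,k$ by the pairs $(x,a)$ and two symbols $+$ and $-$. Define probability vectors $\nu_+$ and $\nu_-$ by $\nu_+(+)=\nu_-(-)=\frac12$, $\nu_+(-)=\nu_-(+)=0$ and
\[
 \nu_+(x,a)=\frac{\omega_x\,q(a|x)}2,\qquad \nu_-(x,a)=\frac{(1-\omega_x)\,q(a|x)}{2(r-1)} .
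\]
Finally, let
\begin{gather}
 H_q=\tfrac1r\,\nu_++\tfrac{r-1}r\,\nu_-,\qquad
 \rho_q=\tfrac1r\,\nu_+\otimes\nu_++\tfrac{r-1}r\,\nu_-\otimes\nu_-,\label{eq:rhoq}\\
 \pi_q\big((x,a),(x',b)\big)=\frac{W_{xx'}^2}{2r}\,q(a,b|x,x'),\qquad
 \pi_q(+,+)=\frac1{2r},\qquad\pi_q(-,-)=\frac{r-1}{2r},\label{eq:piq}
\end{gather}
with all other entries of $\pi_q$ zero. Both couplings have marginal $H_q$, and $H_q(x,a)=q(a|x)/(2r)$. The entries of $\theta_q=(\pi_q,\rho_q)$ are polynomials in $q$ with rational coefficients. Each of $\pi_q$ and $\rho_q$ has the form described in Theorem~\ref{th:one}, so each is attainable separately.

\begin{thm}[Embedding]\label{th:embed}
Let $r,s\ge2$ and let $q$ be admissible. Then $\theta_q\in\Theta(H_q)$ if and only if $q\in\cQ(r,s)$.
\end{thm}

Let $D(k,j)$ be the least integer $D$ such that every point of $\Theta_k$ is entrywise within $1/j$ of $\theta(R)$ for some $R$ of order at most $D$ with spectrum in $\{1,\dots,k\}$. It is finite by compactness. It is the block size needed to approximate all limit parameters by examples that repeat one block.

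\begin{thm}[Undecidability]\label{th:undec}
Let Assumptions (a)--(c) hold, with a fixed rational $y>0$ and a fixed entry law whose $\alpha$ and $\beta$ are rational and nonzero.
\begin{enumerate}
\item[(i)] No algorithm takes $k$, a law $H$ on $\{1,\dots,k\}$ with rational weights and a rational matrix $C$ of order $4k$, and decides whether $C$ is the covariance matrix of $(Z_1,\dots,Z_{4k})$ under some limit law for $H$.
\item[(ii)] If the weights and entries may be real algebraic numbers, this problem is undecidable for one fixed $k$.
\item[(iii)] No computable function of $(k,j)$ is an upper bound for $D(k,j)$.
\end{enumerate}
\end{thm}

Random signs have $\alpha=1$ and $\beta=-2$, so they satisfy the hypothesis. Part (iii) involves neither $y$ nor the entry law.

\section{Application to testing a hypothesis on a large covariance matrix}\label{sec:test}

Consider the null hypothesis that the covariance matrix equals a given $\Sigma_p$, whose limiting spectrum $H$ has rational weights on $\{1,\dots,k\}$. For a polynomial $g$ in $d$ variables with rational coefficients, let $\phi_g=\min\{1,\max\{0,g\}\}$. The associated test rejects with probability $\phi_g(Z_{p,1},\dots,Z_{p,d})$. Its asymptotic size is
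\begin{equation}\label{eq:size}
 \size(H,g)=\sup_{(\Gamma_p):\,\Gamma_p\Gamma_p^*=\Sigma_p}\ \limsup_{p\to\infty}\ \E\,\phi_g(Z_{p,1},\dots,Z_{p,d})
 =\max_{\theta\in\Theta(H)}\int\phi_g\,d\cG_d(\theta).
\end{equation}
If the supremum is restricted by (d1) and (d2), this is one explicit Gaussian integral. Without them it cannot be evaluated, even when the entry law is known.

\begin{thm}\label{th:size}
Under the hypotheses of Theorem~\ref{th:undec}, no algorithm halts on exactly those inputs $(H,g)$ for which $\size(H,g)<0.05$. In particular, no algorithm takes $H$, $g$ and a rational $\varepsilon>0$ and returns $\size(H,g)$ to within $\varepsilon$.
\end{thm}

This does not follow formally from Theorem~\ref{th:undec}. Sizes only see the convex hull of the limit laws, and a Gaussian law can be a mixture of other Gaussian laws. The proof excludes this by the link between mean and covariance in \eqref{eq:law}.

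The spectrum $H$ is part of the input in Theorems~\ref{th:undec} and~\ref{th:size}, and we do not know whether a single $H$ suffices. The theorems do not rule out conservative bounds, or exact calculations for particular tests.

\section{Proofs}\label{sec:proofs}

The lemmas used below are proved in Section~\ref{sec:lemmas}, independently of the theorems.

\subsection{Proof of Theorem~\ref{th:size}}

Let $q$ be rational and admissible, $H=H_q$ and $d=4k$. If the $d\times d$ matrix that \eqref{eq:law} assigns to $\theta_q$ is not nonnegative definite, which can be checked, then $q\notin\cQ(r,s)$ by Theorem~\ref{th:embed}. Otherwise \eqref{eq:law} defines a Gaussian law $G_0=\cG_d(\theta_q)$. We claim that $q\notin\cQ(r,s)$ if and only if some $g$ satisfies
\begin{equation}\label{eq:sep}
 \size(H,g)<0.05<\int\phi_g\,dG_0 .
\end{equation}
If $q\in\cQ(r,s)$, then $\theta_q\in\Theta(H)$ and \eqref{eq:size} excludes \eqref{eq:sep}.

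Let $q\notin\cQ(r,s)$, and suppose that $G_0=\int\cG_d(\theta)\,\Pi(d\theta)$ for a law $\Pi$ on $\Theta(H)$. We show by induction on $j\le d$ that, $\Pi$-almost surely, $c_{ii'}(\theta)=c_{ii'}(\theta_q)$ for all $i,i'\le j$. Assume this for $j-1$, an empty assumption when $j=1$. By \eqref{eq:law}, the mean of $(Z_1,\dots,Z_j)$ is then almost surely the same as under $G_0$. Take a rational linear form in these coordinates, with variance $v(\theta)$ under $\cG_d(\theta)$ and $v_0$ under $G_0$. Its second and fourth central moments give
\[
 \int v\,d\Pi=v_0,\qquad 3\int v^2\,d\Pi=3v_0^2 .
\]
Thus $v=v_0$ almost surely. The covariance matrices therefore agree almost surely, which completes the induction. Lemma~\ref{lem:ident} now gives $\theta_q\in\Theta(H)$, contrary to Theorem~\ref{th:embed}.

So $G_0$ lies outside the set of such mixtures, which is convex and weakly compact. By the Hahn--Banach theorem there is a bounded continuous $\psi$ with
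\[
 \max_{\theta\in\Theta(H)}\int\psi\,d\cG_d(\theta)<0<\int\psi\,dG_0 .
\]
For small $\eta>0$ the function $0.05+\eta\psi$ takes values in $[0,1]$. The laws involved form a tight family, so a close enough approximation of this function by a rational polynomial $g$ on a large cube gives \eqref{eq:sep}. This proves the claim.

The integral in \eqref{eq:sep} can be computed to any accuracy. Given an algorithm as in the theorem, we could thus search over all $g$ in parallel and halt exactly when $q\notin\cQ(r,s)$. This contradicts Lemma~\ref{lem:enum}. An approximation algorithm, run with $\varepsilon\downarrow0$, would detect $\size(H,g)<0.05$, so it cannot exist either. \qed

\subsection{Proof of Theorem~\ref{th:undec}}

For admissible $q$, let $C_q$ be the matrix of order $4k$ that \eqref{eq:law} assigns to $H_q$ and $\theta_q$. It is computable from $q$, and it is rational or algebraic when $q$ is. By Lemma~\ref{lem:ident}, $C_q$ occurs under a limit law for $H_q$ if and only if $\theta_q\in\Theta(H_q)$. By Theorem~\ref{th:embed}, this holds if and only if $q\in\cQ(r,s)$. Since admissibility is decidable, (i) follows from Lemma~\ref{lem:enum} and (ii) from Proposition~\ref{prop:MIP}(ii).

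Suppose that $D\le D'$ with $D'$ computable. Then $\theta_q\notin\Theta_k$ if and only if, for some $j$, no $R$ of order at most $D'(k,j)$ with spectrum in $\{1,\dots,k\}$ has $\theta(R)$ within $1/j$ of $\theta_q$. For rational $q$ and fixed $j$, this is a first-order statement over the reals about the spectral projections of $R$, and Tarski's algorithm decides it. A search over $j$ contradicts Lemma~\ref{lem:enum}. \qed

\subsection{Proof of Theorem~\ref{th:embed}}

If $R=\sum_iiP_i$ for a measurement $(P_i)_{i\le k}$, then \eqref{eq:theta} reads
\begin{equation}\label{eq:pvm}
 \pi(i,i')=\tau(P_i\bar P_{i'}),\qquad\rho(i,i')=\tau(\dg P_i\,\dg P_{i'}).
\end{equation}
Let $\Lambda=\mathrm{diag}(\lambda_x)$, and let $h$ be the unit vector $(\sqrt{\omega_x})_{x\le r}$.

\medskip\noindent\textbf{Sufficiency.}
Since $\Theta_k$ is closed and $q\mapsto\theta_q$ is continuous, we may assume that $q$ has the form \eqref{eq:q}. We may also take the $F^x_a$ real, by viewing $\mathbb C^m$ as $\mathbb R^{2m}$; this preserves the real numbers \eqref{eq:q}.

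By Lemma~\ref{lem:cauchy}, $V=\frac12(I+W)+\frac{\mathrm i}2(I-W)$ is a symmetric unitary matrix with $V^2=W$ and $Vh=h$. Its columns $v_x$ form an orthonormal basis of $\mathbb C^r$ with
\[
 v_x^Tv_{x'}=W_{xx'},\qquad h^Tv_x=\sqrt{\omega_x}.
\]
With $e_{11},e_{22}$ the diagonal matrix units of order $2$, define the measurement
\[
 P_{x,a}=e_{11}\otimes v_xv_x^*\otimes F^x_a,\qquad
 P_+=e_{22}\otimes hh^T\otimes I,\qquad
 P_-=e_{22}\otimes(I-hh^T)\otimes I .
\]
Its matrix $\pi$ in \eqref{eq:pvm} is $\pi_q$. The real projections $D_+=I_2\otimes hh^T\otimes I$ and $D_-=I-D_+$ satisfy
\[
 \tau(D_+)=1/r,\qquad \tau(P_iD_\pm)/\tau(D_\pm)=\nu_\pm(i)\quad(i\le k).
\]
Tensor everything with $I_l$. Choose a uniformly random real orthonormal basis in the range of each of $D_+$ and $D_-$, and write the $P_i$ in the combined basis. A real orthogonal change of basis does not alter $\pi$. For a basis vector $\xi$ in the range of $D_\pm$, the diagonal entry $\xi^TP_i\xi=\xi^T(\mathrm{Re}\,P_i)\xi$ is a quadratic form of norm at most $1$ in a uniform unit vector of a space of dimension at least $l$. It has mean $\nu_\pm(i)$ and variance at most $2/l$. Hence $\rho\to\rho_q$ in probability as $l\to\infty$, and $\theta_q\in\Theta_k$.

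\medskip\noindent\textbf{Necessity.}
Take a sequence of measurements whose pairs \eqref{eq:pvm} tend to $\theta_q$. Let $\cM$ be the tracial ultraproduct of their matrix algebras, that is, the norm-bounded sequences modulo those with $\|\cdot\|_2\to0$ along a free ultrafilter. It is a von Neumann algebra with a faithful tracial state $\tau$. Conjugation passes to an antilinear $*$-automorphism of $\cM$, and we call its fixed points \emph{real}. The map $\dg$ passes to a trace-preserving conditional expectation onto an abelian subalgebra whose self-adjoint elements are real. We obtain a measurement $(P_i)$ in $\cM$ for which \eqref{eq:pvm} equals $\theta_q$ exactly. Put $P_x=\sum_aP_{x,a}$, so that $\tau(P_x)=1/(2r)$.

\medskip\noindent\emph{Step 1. The atoms $+$ and $-$ produce a real projection.}
These atoms act like the anchors that make a nonnegative matrix factorization unique \cite{DS}. By \eqref{eq:piq}, $\tau(P_\pm\bar P_\pm)=\tau(P_\pm)$. Thus $\|P_\pm-\bar P_\pm\|_2=0$, and $P_+$ and $P_-$ are real. It follows that
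\begin{equation}\label{eq:same}
 \sum_xP_x=\sum_x\bar P_x .
\end{equation}
Let $E_\pm=\dg P_\pm\ge0$. By \eqref{eq:rhoq},
\[
 \tau(E_+E_-)=0,\qquad\tau(E_++E_-)=\tfrac12,\qquad\tau\{(E_++E_-)^2\}=\tfrac14 .
\]
Hence $E_+E_-=0$ and $E_++E_-=\frac12$, so $D_+=2E_+$ is a real projection in the range of $\dg$. Moreover $\tau\{P_+(1-D_+)\}=\tau\{E_+(1-D_+)\}=0$, which gives $P_+\le D_+$. Therefore $Q=D_+-P_+$ is a real projection, and
\begin{equation}\label{eq:Q}
 \tau(Q)=\frac1{2r},\qquad \tau(QP_x)=\tau(D_+P_x)=2\sum_a\rho_q\big(+,(x,a)\big)=\frac{\omega_x}{2r}.
\end{equation}

\medskip\noindent\emph{Step 2. A linear identity.}
Let $L=\sum_x\lambda_xP_x$. By \eqref{eq:piq}, \eqref{eq:Q} and $\bar Q=Q$,
\[
 \tau(L^2)=\tau(\bar L^2)=\frac{\tr\Lambda^2}{2r},\qquad
 \tau(L\bar L)=\frac{\tr(\Lambda W\Lambda W)}{2r},\qquad
 \tau(LQ)=\tau(\bar LQ)=\frac{h^T\Lambda h}{2r}.
\]
Expanding the square and using Lemma~\ref{lem:cauchy}, we find
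\[
 2r\,\|L+\bar L-\sigma Q\|_2^2=\tr\big(\Lambda+W\Lambda W-\sigma hh^T\big)^2=0 .
\]
So $L+\bar L=\sigma Q$. Multiplying by $P_{x,a}$ on the left and $\bar P_{x',b}$ on the right gives
\begin{equation}\label{eq:key}
 P_{x,a}\bar P_{x',b}=\frac{\sigma}{\lambda_x+\lambda_{x'}}\,P_{x,a}Q\bar P_{x',b}.
\end{equation}

\medskip\noindent\emph{Step 3. Each $P_x$ is a copy of $Q$.}
Sum \eqref{eq:key} over $a,b,x'$ and use \eqref{eq:same}. This gives
\[
 P_x=P_xQB_x,\qquad B_x=\sum_{x'}\frac{\sigma\bar P_{x'}}{\lambda_x+\lambda_{x'}} .
\]
The range projection of $P_xQ$ is therefore $P_x$. By polar decomposition, the projection onto the orthogonal complement of its kernel has the same trace, $1/(2r)$. That projection lies below $Q$, so it equals $Q$ by \eqref{eq:Q}. In other words, $P_xQ$ is injective on the range of $Q$. Since $P_xQ\,(QB_xQ-Q)=0$, we conclude that
\[
 \sum_{x'}\frac{\sigma\,Q\bar P_{x'}Q}{\lambda_x+\lambda_{x'}}=Q\qquad(x\le r).
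\]
The coefficient matrix $\big(1/(\lambda_x+\lambda_{x'})\big)$ is invertible because $W$ is. By \eqref{eq:rows}, the unique solution is $\sigma Q\bar P_{x'}Q=\gamma_{x'}Q$. After conjugation,
\[
 QP_xQ=\omega_xQ .
\]
Thus $T_x=\omega_x^{-1/2}P_xQ$ is a partial isometry with $T_x^*T_x=Q$ and $T_xT_x^*=P_x$.

\medskip\noindent\emph{Step 4. Recovery of $q$.}
For each $x$, the elements
\[
 F^x_a=T_x^*P_{x,a}T_x=\omega_x^{-1}QP_{x,a}Q
\]
form a measurement in $Q\cM Q$. This algebra has the tracial state $\tau_Q=2r\tau$, and $\tau_Q(F^x_a)=q(a|x)$. Taking $\|\cdot\|_2^2$ in \eqref{eq:key} gives
\[
 \tau(P_{x,a}\bar P_{x',b})=\frac{\sigma^2\omega_x\omega_{x'}}{(\lambda_x+\lambda_{x'})^2}\,\tau(F^x_a\bar F^{x'}_b)=W_{xx'}^2\,\tau(F^x_a\bar F^{x'}_b).
\]
No entry of $W$ vanishes, so \eqref{eq:piq} yields $\tau_Q(F^x_a\bar F^{x'}_b)=q(a,b|x,x')$. The case $x=x'$, $a=b$ shows that $F^x_a$ is real. Hence
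\[
 q(a,b|x,x')=\tau_Q(F^x_aF^{x'}_b).
\]

It remains to return to matrices. Represent $Q$ by a sequence of projections $Q_j$, and each $\sum_aaF^x_a$ by a bounded sequence of Hermitian matrices acting on the range of $Q_j$. Round their eigenvalues on that range to the nearest point of $\{1,\dots,s\}$. This does not change the element of $Q\cM Q$ represented, because that element is annihilated by $\prod_a(t-a)$. The spectral projections are then matrix measurements representing $(F^x_a)_a$. Their arrays \eqref{eq:q} tend to $q$ along the ultrafilter, so $q\in\cQ(r,s)$. \qed

\subsection{Proof of Theorem~\ref{th:scope}}

From \eqref{eq:theta},
\[
 \int(t-t')^2d\pi_R=\|R-\bar R\|_2^2,\qquad\int(t-t')^2d\rho_R=2\|R-\dg R\|_2^2 .
\]
So \eqref{eq:scope} says that every subsequential limit $\theta=(\pi,\rho)$ has $\alpha\pi=\alpha\Delta$ and $\beta\rho=\beta\Delta$. Sufficiency follows from Proposition~\ref{prop:NY} and Lemma~\ref{lem:subst}.

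Conversely, let $\theta$ be a subsequential limit with $\cG(\theta)=\cG(\Delta,\Delta)$. By \eqref{eq:law}, $K_\theta=K_{(\Delta,\Delta)}$ near the origin. Exponentiating gives
\begin{equation}\label{eq:exp}
 \alpha(A_\Delta-A_\pi)=(1-\alpha A_\Delta)\big\{e^{-\beta(A_\Delta-A_\rho)}-1\big\}.
\end{equation}
Let $H$ be supported in $[0,b]$. By analytic continuation, \eqref{eq:exp} holds for all $u,v\notin(-\infty,-1/b]$. Take $u$ nonreal and $v=\bar u$. For a symmetric coupling $\nu$ of $H$,
\[
 A_\Delta-A_\nu=\frac y2\int|\varphi_u(t)-\varphi_u(t')|^2d\nu\ge0 ,
\]
with equality only if $\nu=\Delta$, because $\varphi_u$ is injective. If $\alpha\beta=0$, the conclusion follows at once from \eqref{eq:exp}.

If $\alpha\beta\ne0$, it suffices to find $u$ with $\beta(1-\alpha A_\Delta)>0$. The left side of \eqref{eq:exp} is then nonnegative and the right side nonpositive, so both vanish and $\pi=\rho=\Delta$. For $\beta>0$, take $u$ near $0$. For $\beta<0$, write $1/u=-w+\mathrm i\eta$ with $\eta>0$. Then
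\[
 \int_0^bA_\Delta(u,\bar u)\,dw=y\int\!\!\int_0^b\frac{t^2\,dw}{(t-w)^2+\eta^2}\,dH(t)\ge\frac y\eta\arctan\Big(\frac b{2\eta}\Big)\int t^2dH(t).
\]
This tends to infinity as $\eta\downarrow0$, so $A_\Delta(u,\bar u)>1/\alpha$ for some $u$. \qed

\subsection{Proof of Theorem~\ref{th:one}}

Let $H$ be supported in $[0,b]$. The pair attached to a direct sum is the average of the pairs of the summands, weighted by their orders. Hence the closure of $\{\theta(R):0\le R\le bI\}$ is compact and convex, and so is the closure over real $R$.

For $v=(1,\mathrm i)^T/\sqrt2$, the matrix $R=t\,vv^*+t'\,\bar v\bar v^*$ has $\pi_R=\frac12(\delta_{(t,t')}+\delta_{(t',t)})$. The closed convex hull of these measures contains every symmetric law on $[0,b]^2$. This proves (i).

For any $R$, the measure $\rho_R$ is the average of $\nu_i\otimes\nu_i$, where $\nu_i$ is the spectral measure of $R$ at the $i$th coordinate vector. Mixtures of such products over a fixed compact interval form a weakly closed set. Conversely, let the eigenvectors of $R$ be the columns of a normalized real Hadamard matrix of order $2^j$. Then $\rho_R=\nu\otimes\nu$, where $\nu$ is the ESD of $R$, and these $\nu$ are dense among laws on $[0,b]$. Convexity gives every mixture, using real matrices only. For real $R$ the coupling $\pi_R$ is diagonal. Together with Lemma~\ref{lem:real}, this proves (ii) and (iii). \qed

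\subsection{Technical lemmas}\label{sec:lemmas}

The first lemma is a case of the classical relation between Cauchy matrices and rank-one perturbations, which goes back to L\"owner \cite{Low}.

\begin{lem}\label{lem:cauchy}
In \eqref{eq:cauchy} all $\gamma_x$ are positive, and
\begin{equation}\label{eq:rows}
 \sum_{x'}\frac{\gamma_{x'}}{\lambda_x+\lambda_{x'}}=1\qquad(x\le r).
\end{equation}
With $\Lambda=\mathrm{diag}(\lambda_x)$ and $h=(\sqrt{\omega_x})$, we have $W^2=I$, $Wh=h$ and $\Lambda+W\Lambda W=\sigma hh^T$.
\end{lem}

\begin{proof}
A factor of the product defining $\gamma_x$ is negative exactly when $x'>x$. The product thus has the sign $(-1)^{r-x}$ of $\lambda_x$, and $\gamma_x>0$. Partial fractions give
\[
 \prod_x\frac{z-\lambda_x}{z+\lambda_x}=1-\sum_x\frac{\gamma_x}{z+\lambda_x}.
\]
At $z=\lambda_x$ this is \eqref{eq:rows}, which is equivalent to $Wh=h$. Subtracting two instances of \eqref{eq:rows} shows that distinct rows of $W$ are orthogonal. Differentiating at $z=\lambda_x$ gives $\sum_{x'}\gamma_{x'}(\lambda_x+\lambda_{x'})^{-2}=1/\gamma_x$, so the rows have unit length. As $W$ is symmetric, $W^2=I$. Finally, $W\Lambda+\Lambda W=\sigma hh^T$ by definition; multiply this on the left by $W$.
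\end{proof}

\begin{lem}\label{lem:ident}
Fix $H$ and let $\alpha\beta\ne0$. If two pairs $\theta,\theta'$ of laws on $\{1,\dots,k\}^2$ satisfy $c_{ij}(\theta)=c_{ij}(\theta')$ for all $i,j\le4k$, then $\theta=\theta'$.
\end{lem}

\begin{proof}
The change of variable $1/z\mapsto\um(z)$ fixes $0$ and is invertible there. So $J=K_\theta-K_{\theta'}$ lies in the ideal of power series generated by $u^{4k+1}$ and $v^{4k+1}$. Put $\chi(u)=\prod_{i\le k}(1+iu)$ and
\[
 M=\chi(u)\chi(v)(1-\alpha A_\pi),\qquad M'=\chi(u)\chi(v)(1-\alpha A_{\pi'}).
\]
These are polynomials of degree at most $k$ in each variable, and $J=\log(M'/M)+\beta A_{\rho-\rho'}$. Hence $MM'\chi(u)^2\chi(v)\,\partial_uJ$ is a polynomial of degree less than $4k$ in $u$ and at most $3k$ in $v$. It lies in the ideal generated by $u^{4k}$ and $v^{4k+1}$, so it is zero. As $J(0,v)=0$, we get $J=0$, that is,
\[
 M/M'=\exp(\beta A_{\rho-\rho'}).
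\]
Fix a small $v$. The left side is rational in $u$, so the exponent has no pole at $u=-1/i$. This means that $\sum_{i'}(\rho-\rho')(i,i')\varphi_v(i')=0$ for every $i$. The functions $v\mapsto\varphi_v(i')$ are linearly independent, so $\rho=\rho'$. Then $A_\pi=A_{\pi'}$, and the same independence gives $\pi=\pi'$.
\end{proof}

\begin{lem}\label{lem:real}
Let $\Sigma_p$ satisfy Assumption (c), and let $\theta\in\Theta(H)$. There are unitary $U_p$ such that $\Gamma_p=\Sigma_p^{1/2}U_p$ satisfies $\theta(\Gamma_p^*\Gamma_p)\to\theta$. If the $\Sigma_p$ are real and $\theta$ is a limit along real matrices, the $U_p$ can be taken real.
\end{lem}

\begin{proof}
Let $\theta(R_j)\to\theta$, where $R_j$ has order $d_j$. Choose $j=j(p)\to\infty$ so slowly that $d_j=o(p)$. Let $T_p$, of order $p$, be the direct sum of $\lfloor p/d_j\rfloor$ copies of $R_j$ and a zero block. Then $\theta(T_p)\to\theta$. Keep the eigenvectors of $T_p$ and replace its ordered eigenvalues by those of $\Sigma_p$. The result has the form $U_p^*\Sigma_pU_p$. Both ESDs tend to $H$ and have uniformly bounded supports, so $\|T_p-U_p^*\Sigma_pU_p\|_2\to0$. For polynomials $f$ and $g$, the expressions \eqref{eq:theta} are Lipschitz in $\|\cdot\|_2$ on norm-bounded sets, uniformly in the order. The claim follows.
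\end{proof}

Undecidability of rational membership is a known consequence of \cite{JNVWY}; see \cite[Section 1]{FMS}. We need the following one-sided form.

\begin{lem}\label{lem:enum}
No algorithm takes $r,s$ and a rational admissible $q$ and halts exactly when $q\notin\cQ(r,s)$.
\end{lem}

\begin{proof}
Given a Turing machine, compute $r,s,\ell$ as in Proposition~\ref{prop:MIP}(i), and let $m=4s^r$. List the finitely many admissible arrays with entries in $m^{-1}\mathbb Z$ and $\ell\ge3/4$. If the machine does not halt, none of them lies in $\cQ(r,s)$. We show that one of them does if it halts.

The set $\cQ(r,s)$ is convex, by direct sums. For $v\in\{1,\dots,s\}^r$ it contains the array $q_v(a,b|x,x')=\mathbf 1\{v_x=a,\ v_{x'}=b\}$. It also lies in the affine hull of the $q_v$, because \eqref{eq:q} equals $\sum_v\mathrm{Re}\,\tau(F^1_{v_1}\cdots F^r_{v_r})\,q_v$. Take $q=\sum_v\kappa_vq_v\in\cQ(r,s)$ with $\sum_v\kappa_v=1$ and $\ell(q)=1$. Round each $\frac34\kappa_v$ up to $\kappa_v'\in m^{-1}\mathbb Z$. The $\kappa'_v$ sum to at most $1$; increase one of them so that the sum is $1$. Then
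\[
 \sum_v\kappa'_vq_v=\tfrac34q+\sum_v\big(\kappa'_v-\tfrac34\kappa_v\big)q_v
\]
is a convex combination of points of $\cQ(r,s)$, and it is on the list.

Running the supposed algorithm on every listed array would therefore terminate exactly when the machine does not halt. This is impossible.
\end{proof}

The last lemma is the substitution principle of \cite{ZBY}; see also \cite{Pan}. It is stated in \cite{ZBY} under (d1) and (d2), so we give a proof without them.

\begin{lem}\label{lem:subst}
Under Assumptions (a)--(c), $Z_{p,j}-Z^0_{p,j}\to0$ in probability for each $j$.
\end{lem}

\begin{proof}
Let $Y$ have columns $\zeta_i=n^{-1/2}\Gamma_pX_i$, and put $B=Y^*Y$ and $e=n^{-1/2}(1,\dots,1)^T$. Fix $z$ with $\mathrm{Im}\,z>0$, and let $G=(B-z)^{-1}$ and $w=(YY^*-z)^{-1}Ye$. Define $w_i$ and $w_{il}$ like $w$, after replacing column $i$, or columns $i$ and $l$, by zero. The norms of these vectors are bounded in terms of $z$ alone. Thus $\xi_i=\zeta_i^*w_i$ has $\E|\xi_i|^4=O(n^{-2})$, and it has mean zero given the columns other than $\zeta_i$. The Schur complement and resolvent formulas give
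\[
 (Ge)_i=G_{ii}(n^{-1/2}-\xi_i),\qquad
 w-w_l=-z\,(Ge)_l\,(YY^*-\zeta_l\zeta_l^*-z)^{-1}\zeta_l .
\]
Hence $\E\|w-w_l\|^2=O(1/n)$, and in the same way $\E\|w_i-w_{il}\|^2=O(1/n)$. For $i\ne l$, the variable $\zeta_i^*w_{il}$ does not involve $\zeta_l$, and $w_i-w_{il}$ does not involve $\zeta_i$. Therefore
\[
 \E\,\xi_i\bar\xi_l=\E\,\zeta_i^*(w_i-w_{il})\,\bar\xi_l=O(n^{-3/2}),
\]
and $n^{-1/2}\sum_i\xi_i\to0$ in $L^2$. The $G_{ii}$ are bounded and identically distributed, and $G_{11}\to\um(z)$ in probability; see \cite[Section 2]{BS04}. By the Cauchy--Schwarz inequality,
\[
 e^TGe=\frac1n\tr G-\frac1{\sqrt n}\sum_iG_{ii}\xi_i\longrightarrow\um(z)\quad\text{in probability}.
\]
With probability tending to one, $\|B\|$ is below a fixed constant. So each $e^TB^ie$ tends in probability to a constant depending only on $y$, $H$ and $i$.

Now $\tr S^j=(n/N)^j\tr\{(I-ee^T)B\}^j$ and $\tr(S^0)^j=\tr B^j$. The difference $\tr\{(I-ee^T)B\}^j-\tr B^j$ is a fixed polynomial in the $e^TB^ie$, and $n^{-1}\tr B^j$ converges. The moments of $F^{y,H}$ are polynomials in $y$ and the moments of $H$, so the difference of the two centering terms converges too. Thus $Z_{p,j}-Z^0_{p,j}$ tends in probability to a constant depending only on $y$, $H$ and $j$. For real Gaussian data, $S$ is distributed as the known-mean matrix of $N$ observations. In that case $Z_{p,j}$ and $Z^0_{p,j}$ have the same limit law, so the constant is zero.
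\end{proof}

\appendix
\section{Complement: a population with two eigenvalues}

The examples in \cite{ZBY} have $H=\frac12(\delta_1+\delta_2)$. For this spectrum all limit laws can be listed, even with both conditions removed. A pair $\theta$ is determined by $\pi_{11}=\pi(1,1)$ and $\rho_{11}=\rho(1,1)$, and $\Theta(H)$ is the triangle
\[
 0\le\pi_{11}\le\tfrac12,\qquad \tfrac14\le\rho_{11}\le\tfrac14+\tfrac12\pi_{11}.
\]
Indeed, every projection $P$ satisfies $0\le\tau(P\bar P)\le\tau(P)$ and
\[
 \tau(P)^2\le\|\dg P\|_2^2\le\|\mathrm{Re}\,P\|_2^2=\tfrac12\{\tau(P)+\tau(P\bar P)\}.
\]
The vertices $(\frac12,\frac12)$, $(\frac12,\frac14)$ and $(0,\frac14)$ come from the projections of $\mathbb C^2$ onto $(1,0)^T$, $(1,1)^T$ and $(1,\mathrm i)^T$, and convexity gives the rest.

By \eqref{eq:law}, the limiting variance of the trace depends on $\theta$ only through $\alpha\pi_{11}+\beta\rho_{11}$. For random signs it is therefore the same at the first and third vertices, although by Theorem~\ref{th:scope} the two limit laws differ.

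Direct sums of $2\times2$ blocks thus generate every limit law for this spectrum. By Theorem~\ref{th:undec}(iii), no computable block size does the same for general finite spectra.

\end{document}
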